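# Absolute value equations with Kronecker sum structure: the asymptotic threshold for unique solvability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The equation $\mathcal Ax-|x|=b$ has exactly one solution for every $b$ if and only if a certain radius $r(\mathcal A)$ exceeds one, a property that is co-NP-hard to decide in general. We determine this radius asymptotically when $\mathcal A$ is a Kronecker sum of $d$ real matrices of bounded order and norm. It equals $\Delta+o(d)$, where $\Delta\le r(\mathcal A)$ is computed from the diagonal Lyapunov inequalities of the individual factors. When all but a bounded number of the factors occur in equal pairs, the error is $O(d^{1/3}\log^{2/3}d)$, and the exponent $1/3$ is optimal. It follows that a real matrix $A$ is diagonally stable if and only if, for some $\varepsilon>0$, all iterated Kronecker sums of $A-\varepsilon I$ have nonnegative principal minors. The method also gives the exact growth rate of the sign-real spectral radius of Kronecker powers.

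**Keywords:** absolute value equation; unique solvability; Kronecker sum; diagonal stability; sign-real spectral radius

**MSC 2020:** 15A69, 15A24, 15B48, 90C33

## 1. Introduction

We study the absolute value equation (AVE)

$$\mathcal Ax-|x|=b,\qquad \mathcal A=A_1\oplus\dots\oplus A_d:=\sum_{k=1}^d I\otimes\dots\otimes I\otimes A_k\otimes I\otimes\dots\otimes I. \tag{1.1}$$

The factors $A_1,\dots,A_d$ are real square matrices, and no symmetry or definiteness is assumed. An AVE is called *uniquely solvable* if it has exactly one solution for every right-hand side.

For a real square matrix $M$, put

$$r(M):=\min\{c\ge0:\ |Mx|\le c|x|\text{ for some real }x\ne0\}.$$

Equivalently, $r(M)$ is the least norm of a real diagonal matrix $D$ such that $M-D$ is singular. The equation $Mx-|x|=b$ is uniquely solvable if and only if $r(M)>1$; see Wu and Li [23] and [9, Theorem 3 and Corollary 2]. Deciding this is co-NP-hard [9, Corollary 3]. Much of the literature therefore concerns sufficient conditions, such as $\|M^{-1}\|<1$ [14] and $\varrho(|M^{-1}|)<1$ [18].

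Even these conditions are expensive for (1.1), since the order of $\mathcal A$ is the product of the orders of its factors. Mollahasani and Beik [16] sought conditions that involve only the factors. For three positive definite factors they obtained two, both implying $\|\mathcal A^{-1}\|<1$. The first is

$$\sum_k\bigl(\lambda_{\min}(H(A_k))-\|S(A_k)\|\bigr)>1, \tag{1.2}$$

where $H$ and $S$ denote the symmetric and skew-symmetric parts. Sufficient conditions for AVEs built from Kronecker products were given by Hashemi [8], Wang and Li [22], and Kumar and Deepmala [13]. These works leave open whether a tractable test on the separate factors can locate the true threshold.

We show that it can when there are many factors. With $\Lambda$ ranging over positive diagonal matrices, define

$$\delta_-(A):=\sup_\Lambda\lambda_{\min}\bigl(H(\Lambda A\Lambda^{-1})\bigr),\qquad \delta_+(A):=-\delta_-(-A),\qquad J(A):=[\delta_-(A),\delta_+(A)],$$

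and

$$\Delta:=\operatorname{dist}\Bigl(0,\sum_kJ(A_k)\Bigr)=\max\Bigl\{0,\ \sum_k\delta_-(A_k),\ -\sum_k\delta_+(A_k)\Bigr\}. \tag{1.3}$$

The bound $r(\mathcal A)\ge\Delta$ is elementary. Our main result is its asymptotic converse. For arbitrary factors of order at most $n$ and norm at most $a$, Theorem 4.5 gives

$$\Delta\le r(\mathcal A)\le\Delta+a\cdot o(d)\qquad(d\to\infty,\ n\text{ fixed}), \tag{1.4}$$

uniformly in the factors. If all but $u$ of the factors can be grouped into equal pairs, Theorem 4.4 bounds the error by $Ca(\omega(d,n)+u)$. Here $C$ is an absolute constant and

$$\omega(d,n):=\min\bigl\{n\,d^{1/3}\ln^{2/3}(2nd),\ \ d^{2/3}\ln^{1/3}(2nd)\bigr\}. \tag{1.5}$$

In particular, for every real square matrix $A$,

$$\lim_{d\to\infty}\frac{r(A^{\oplus d})}{d}=\operatorname{dist}(0,J(A)).$$

The first exponent of $d$ in (1.5) cannot be lowered. The second bound shows that the error in this limit is already small relative to $\|A\|$ once $d$ is large compared with $\ln(2n)$.

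The condition $\delta_-(A)>0$ is Lyapunov diagonal stability. It was characterized by Barker, Berman and Plemmons [3], and through Hadamard products by Kraaijevanger [12]. Our result gives a characterization by the principal minors of Kronecker sums of the matrix itself.

In robust control, diagonal scaling tests [17] are known to become exact when scalar uncertainties are replaced by time-varying operators [15]. The perturbations relevant to an AVE are real, scalar and constant, so those results do not apply. Tensor powers also underlie the work of Blondel and Nesterov [5] on the joint spectral radius, and of Aubrun and Müller-Hermes [2] on operator norms. We share with [5] the use of the semidefinite cone preserved by a Kronecker square.

Section 2 establishes the sufficient condition. Section 3 constructs singular diagonal perturbations for two equal factors, and obtains a theorem on Kronecker products along the way. The main theorems are proved in Section 4. Section 5 contains two examples, and Section 6 lists the remaining questions.

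**Notations.** Absolute values and the relations $\le,\ge$ are entrywise. The semidefinite order is $\succeq$ and the Hadamard product is $\circ$. We write $\|\cdot\|$ for the 2-norm, $\|\cdot\|_F$ for the Frobenius norm, $\varrho$ for the spectral radius and $\sigma_{\min}$ for the least singular value. A matrix is *positive stable* if its eigenvalues have positive real parts.

The Kronecker sum and product of $d$ copies of $A$ are $A^{\oplus d}$ and $A^{\otimes d}$. We identify $B\otimes B$ with the map $X\mapsto BXB^\top$, and $M\oplus M$ with $X\mapsto MX+XM^\top$. The vector of Euclidean norms of the rows of $V$ is $\langle V\rangle$, so $\langle V\otimes V'\rangle=\langle V\rangle\otimes\langle V'\rangle$. Matrices are real unless stated otherwise, $\Lambda$ is always positive diagonal, and $C,C_0,C_1$ are absolute constants.

## 2. A sufficient condition in terms of the factors

We begin with some basic properties of $r$. Closely related facts for the sign-real spectral radius are due to Rump [19].

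**Lemma 2.1.** *The function $r$ is invariant under permutation similarities and positive diagonal similarities. Moreover:*

(i) $r(tM)=|t|\,r(M)$ *and* $r(M)\le r(M-tI)+|t|$ *for real $t$, and* $r(M\oplus M')\le r(M)+r(M')$;

(ii) $\lambda_{\min}(H(M))\le\sigma_{\min}(M)\le r(M)\le\|M\|$;

(iii) *$r$ is continuous on $\mathbb R^{N\times N}$.*

*Proof.* The invariance and (i) follow from the definition. For the Kronecker sum, use $x\otimes x'$, where $x$ and $x'$ attain $r(M)$ and $r(M')$.

The first inequality in (ii) follows from $x^\top H(M)x\le\|x\|\|Mx\|$. The second holds because $|Mx|\le c|x|$ implies $\|Mx\|\le c\|x\|$. For the third, let $c>\|M\|$ and $D=\operatorname{diag}(\pm c)$. Then $\det(D-M)=\det D\cdot\det(I-D^{-1}M)$ has the sign of $\det D$. Both signs occur, so the determinant vanishes somewhere in the cube $\|D\|\le c$.

Lower semicontinuity follows by compactness, because a limit of singular matrices is singular. For upper semicontinuity, let $c>r(M)$. The polynomial $D\mapsto\det(M-D)$ is nonconstant and affine in each diagonal entry, hence harmonic. It vanishes in the interior of the cube $\|D\|\le c$, so by the maximum principle it takes both signs there. This persists for $M'$ near $M$, and then $r(M')\le c$. $\square$

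Reordering the factors of a Kronecker sum is a permutation similarity, so it does not affect $r$. Diagonal similarities preserve diagonal entries and eigenvalues. Therefore

$$-\|A\|\le\delta_-(A)\le a_{11}\le\delta_+(A)\le\|A\|, \tag{2.1}$$

and the real part of every eigenvalue of $A$ lies in $J(A)$. We also have $J(sA+tI)=sJ(A)+t$ for real $s,t$.

**Proposition 2.2.** *We have $r(\mathcal A)\ge\Delta$. If $\Delta>1$, then (1.1) is uniquely solvable, and the Picard iteration $x^{(j+1)}=\mathcal A^{-1}(|x^{(j)}|+b)$ converges linearly from every starting vector.*

*Proof.* We may assume $\Delta>0$. Suppose that $\Delta=\sum_k\delta_-(A_k)$, and let $0<\kappa<\Delta$. Choose $\Lambda_k$ with $\sum_k\lambda_{\min}(H(\Lambda_kA_k\Lambda_k^{-1}))\ge\kappa$, and set $\Lambda=\Lambda_1\otimes\dots\otimes\Lambda_d$. The matrix $H(\Lambda\mathcal A\Lambda^{-1})$ is the Kronecker sum of the matrices $H(\Lambda_kA_k\Lambda_k^{-1})$, so its least eigenvalue is at least $\kappa$. Lemma 2.1 gives

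$$r(\mathcal A)\ge\sigma_{\min}(\Lambda\mathcal A\Lambda^{-1})\ge\kappa.$$

If $\Delta=-\sum_k\delta_+(A_k)$, the same inequalities follow by considering $-\mathcal A$. Letting $\kappa\to\Delta$ proves the bound. For $\kappa>1$, the Picard map contracts the norm $\|\Lambda x\|$ by the factor $1/\kappa$. $\square$

**Remark 2.3.** The inequality $\delta_-(A)>t$ holds exactly when $PA+A^\top P\succ2tP$ for some positive diagonal $P$. Thus $\Delta$ can be found by bisection, using linear matrix inequalities of the orders of the individual factors. Condition (1.2) implies $\Delta>1$, even if its terms $\|S(A_k)\|$ are deleted.

## 3. AVEs with two equal factors

For a square matrix $B$, let $\nu(B):=\inf_\Lambda\|\Lambda B\Lambda^{-1}\|$. The following dual description is standard in the theory of the structured singular value; compare [17].

**Lemma 3.1.** *Let $\gamma\ge0$. Then $\nu(B)\ge\gamma$ if and only if $\langle BV\rangle\ge\gamma\langle V\rangle$ for some matrix $V\ne0$.*

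*Proof.* Such a $V$ satisfies $\|\Lambda BV\|_F\ge\gamma\|\Lambda V\|_F$ for every $\Lambda$, so $\nu(B)\ge\gamma$.

Suppose that no such $V$ exists. Consider the diagonals of the matrices $BXB^\top-\gamma^2X$, where $X\succeq0$ and $\operatorname{tr}X=1$. They form a compact convex set disjoint from the nonnegative orthant. Hence some vector $p\ge0$ has negative inner product with all of them. By compactness, we may perturb $p$ to make its entries positive. With $P=\operatorname{diag}(p)$, we obtain $B^\top PB\prec\gamma^2P$, and so $\nu(B)<\gamma$. $\square$

Tensoring scalings and tensoring the matrices $V$ show that $\nu(B\otimes B')=\nu(B)\nu(B')$.

Lemma 3.1 compares norms of rows, whereas $r$ requires a comparison of individual entries. The next proposition allows us to pass from one to the other. It combines a Johnson–Lindenstrauss projection [10] with the lower bound for Hadamard products of Vybíral [21] and Khare [11], whose short proof is included. Put

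$$K_N:=60\ln(2N).$$

**Proposition 3.2.** *Let $B\in\mathbb R^{N\times N}$ and $\nu=\nu(B)>0$. There are positive semidefinite matrices $X\neq0$ and $T=(t_{ij})$ such that*

$$T\circ(BXB^\top)\succeq X,\qquad \max_{i,j}|t_{ij}|\le K_N/\nu^2.$$

*Proof.* Choose $V_0\ne0$ with $\langle BV_0\rangle\ge\nu\langle V_0\rangle$. Let $k=\lceil4\ln(2N)\rceil\le6\ln(2N)$. Put $V=V_0G$ and $W=BV$, where $G$ has $k$ columns and independent standard Gaussian entries.

For a nonzero row vector $y$, the ratio $\|yG\|^2/\|y\|^2$ has the $\chi_k^2$ distribution. The Chernoff bound for either tail of this distribution beyond $sk$ is $(se^{1-s})^{k/2}$. For $s=5/2$ and for $s=1/4$, this is less than $e^{-k/4}\le1/(2N)$. By the union bound, we can fix $G$ with

$$\langle V\rangle\le\sqrt{5k/2}\,\langle V_0\rangle,\qquad\langle W\rangle\ge\sqrt{k/4}\,\langle BV_0\rangle.$$

Then $W\ne0$, so $V\ne0$. The rows $v_i,w_i$ of $V,W$, regarded as column vectors in $\mathbb R^k$, satisfy $\|v_i\|^2\le10\nu^{-2}\|w_i\|^2$.

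Let $U$ have rows $u_i=w_i/\|w_i\|^2$, with $u_i=0$ when $w_i=0$. Set $g_i=u_i^\top w_i$, so that $g_i=1$ whenever $v_i\ne0$. For $y\in\mathbb R^N$,

$$y^\top(UU^\top\circ WW^\top)y=\Bigl\|\sum_iy_iu_iw_i^\top\Bigr\|_F^2\ge\frac1k\Bigl(\operatorname{tr}\sum_iy_iu_iw_i^\top\Bigr)^2=\frac{(g^\top y)^2}k.$$

Take $X=VV^\top$ and $T=kX\circ UU^\top$. By the Schur product theorem, $T\succeq0$ and

$$T\circ(BXB^\top)=X\circ(k\,UU^\top\circ WW^\top)\succeq X\circ gg^\top=X.$$

Finally, $t_{ii}=k\|v_i\|^2\|u_i\|^2\le10k/\nu^2\le K_N/\nu^2$. Since $T\succeq0$, this bounds all entries of $T$. $\square$

**Lemma 3.3.** *Let $\Phi$ be a linear map on symmetric matrices that preserves the positive semidefinite cone. If $\Phi(X)\succeq X$ for some nonzero $X\succeq0$, then $\Phi(Z)=\rho Z$ for some $Z\ne0$ and some $\rho\ge1$.*

*Proof.* We have $\Phi^j(X)\succeq X$ for all $j$, so $\varrho(\Phi)\ge1$. The spectral radius of a linear map preserving a proper cone is an eigenvalue of that map [4, Chapter 1, Theorem 3.2]. $\square$

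**Proposition 3.4.** *Let $F\in\mathbb R^{N\times N}$ be positive stable, let $\varphi$ be a real continuous function on $[0,\tau]$, and put $R=\int_0^\tau\varphi(s)e^{-sF}\,ds$. If $\nu(R)>0$, then*

$$r(F\oplus F)\le\frac{K_N\|\varphi\|_{L^2}^2}{\nu(R)^2}.$$

*Proof.* The map $\Psi(X)=\int_0^\infty e^{-sF}Xe^{-sF^\top}ds$ preserves the semidefinite cone and satisfies $F\Psi(X)+\Psi(X)F^\top=X$. For $X\succeq0$ and any vector $y$, the Cauchy–Schwarz inequality gives

$$y^\top RXR^\top y=\Bigl\|\int_0^\tau\varphi(s)X^{1/2}e^{-sF^\top}y\,ds\Bigr\|^2\le\|\varphi\|_{L^2}^2\;y^\top\Psi(X)y.$$

Take $X$ and $T$ from Proposition 3.2 with $B=R$, and define $\Phi(Z)=\|\varphi\|_{L^2}^2\,T\circ\Psi(Z)$. This map preserves the semidefinite cone, and $\Phi(X)\succeq T\circ(RXR^\top)\succeq X$. Let $Z$ and $\rho$ be given by Lemma 3.3. Then $Y=\Psi(Z)$ is nonzero and

$$FY+YF^\top=Z=\rho^{-1}\|\varphi\|_{L^2}^2\,T\circ Y.$$

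Taking entrywise absolute values proves the assertion. $\square$

The same construction applies to Kronecker products. Rump's sign-real spectral radius [19] is

$$\varrho_0(B)=\max\{c\ge0:\ |Bx|\ge c|x|\text{ for some real }x\ne0\}.$$

The equation $x-B|x|=b$ is uniquely solvable if and only if $\varrho_0(B)<1$; see [9, Theorem 7].

**Theorem 3.5.** *For every $B\in\mathbb R^{n\times n}$,*

$$\frac{\nu(B)^2}{60\ln(2n)}\le\varrho_0(B\otimes B)\le\nu(B)^2,\qquad\lim_{d\to\infty}\varrho_0(B^{\otimes d})^{1/d}=\nu(B).$$

*Proof.* Lemma 3.1, with $V$ a single column, gives $\varrho_0(B^{\otimes d})\le\nu(B)^d$. We may therefore assume $\nu(B)>0$.

Apply Lemma 3.3 to $\Phi(Z)=T\circ(BZB^\top)$, with $T$ from Proposition 3.2. Its eigenvector satisfies $|Z|\le K_n\nu(B)^{-2}|BZB^\top|$, which is the lower bound. Replacing $B$ by $B^{\otimes m}$ gives

$$\varrho_0(B^{\otimes2m})\ge\frac{\nu(B)^{2m}}{60\ln(2n^m)}.$$

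This proves the limit along even $d$. For odd $d$, use $\varrho_0(B^{\otimes(2m+1)})\ge\varrho_0(B^{\otimes2m})\varrho_0(B)$. To see that $\varrho_0(B)>0$, take $V$ from Lemma 3.1 with $\gamma=\nu(B)$, and a generic vector $g$. Then $x=Vg$ is nonzero, and $(Bx)_i\neq0$ whenever $x_i\ne0$. $\square$

**Remark 3.6.** The matrix equation $X-B|X|B^\top=E$ belongs to the class studied in [8], [22]. By Theorem 3.5, it is uniquely solvable if $\nu(B)<1$, and only if $\nu(B)<\sqrt{60\ln(2n)}$. The repeated factor matters, since for a single matrix the ratio $\nu(B)/\varrho_0(B)$ can be of order $n$. Rump's matrix $(\operatorname{sgn}(j-i))_{i,j}$ from [19] is an example.

## 4. Sharpness of the condition for many factors

The exponential of a Kronecker sum is the Kronecker product of the exponentials of its factors, and $\nu$ is multiplicative. We shall therefore choose $R$ in Proposition 3.4 extremely close to an exponential.

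### 4.1. Two estimates for the scaled norm

The first estimate relates the scaled norm of an exponential to $\delta_-$. Its cubic order comes from Strang's splitting [20], applied to the symmetric and skew-symmetric parts.

**Lemma 4.1.** *Let $A$ have order at most $n$, with $\|A\|\le1$ and $\delta_-(A)=0$. For $0<\tau\le1$,*

$$\nu(e^{-\tau A})\ge\exp\bigl(-C_0\min\{n^3\tau^3,\ \tau^{3/2}\}\bigr).$$

*Proof.* Put $B=e^{-\tau A}$. Then

$$\|B\|\le e^\tau,\qquad \|B-I\|\le e^\tau-1\le2\tau,\qquad \nu(B)\ge\varrho(B)\ge e^{-\tau}.$$

By the last inequality, it suffices to prove the bound involving $n^3\tau^3$ when $n\tau$ is below a small absolute constant. Likewise, it suffices to prove the other bound when $\tau$ is below such a constant. In particular, assume $\tau\le1/4$.

Fix $\Lambda$ with $\gamma:=\|\Lambda B\Lambda^{-1}\|\le e^\tau$. These scalings suffice to compute $\nu(B)$, so we must bound $\gamma$ from below. For complex $z$, put $B(z)=\Lambda^zB\Lambda^{-z}$.

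*Step 1.* We claim that for real $\theta$,

$$\beta:=\|B(\theta)-I\|\le\tfrac12\quad\Longrightarrow\quad\|B(\theta)\|\ge1-24\beta^3. \tag{4.1}$$

Since $\|\tau A\|<\ln2$, we have $\tau A=\sum_{j\ge1}(I-B)^j/j$. Conjugating this series shows that $G=\tau\Lambda^\theta A\Lambda^{-\theta}$ satisfies $\|G\|\le2\beta\le1$.

The expansions of $B(\theta)=e^{-G}$ and of $e^{-S(G)/2}e^{-H(G)}e^{-S(G)/2}$ agree through degree two. The difference of these matrices therefore has norm at most

$$\sum_{j\ge3}\frac{(1+2^j)\|G\|^j}{j!}\le3\|G\|^3\le24\beta^3.$$

The matrix $e^{-S(G)/2}$ is orthogonal, so the triple product has norm $e^{-\lambda_{\min}(H(G))}$. This is at least one because $\delta_-(A)=0$. Thus (4.1) holds.

*Step 2.* Let $p_{ij}$ be the entries of $B(1)-I$. Diagonal similarity preserves diagonal entries and products of opposite entries, so $|p_{ii}|\le2\tau$ and $|p_{ij}p_{ji}|\le4\tau^2$.

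The matrix $H(e^\tau I-B(1))$ is positive semidefinite, with diagonal entries at most $4\tau$. Hence $|p_{ij}+p_{ji}|\le8\tau$ for $i\ne j$. One of $|p_{ij}|,|p_{ji}|$ is at most $2\tau$, so both are at most $10\tau$. It follows that $\|B(1)-I\|\le10n\tau$. For small $n\tau$, (4.1) gives $\gamma\ge1-24(10n\tau)^3$, which proves the first bound.

*Step 3.* The matrices $\Lambda^{it}$ are unitary for real $t$. The three lines theorem gives

$$\|B(\theta+it)\|\le e^{\tau(1-\theta)}\gamma^\theta\le e^\tau\qquad(0\le\theta\le1). \tag{4.2}$$

Fix a complex unit vector $x$, and put

$$f(z)=x^*(e^\tau I-B(z))x,\qquad h(\theta)=\sup_{t\in\mathbb R}|f(\theta+it)|.$$

On the strip $0\le\operatorname{Re}z\le1$, the function $f$ is bounded and analytic, and has nonnegative real part. Also $h(0)\le4\tau$.

Carathéodory's inequality states that an analytic function $g$ with nonnegative real part on the unit disc satisfies $|g(w)|\le|g(0)|(1+|w|)/(1-|w|)$. Applied to the discs with centres $1/2+it$ and radius $1/2$, it yields

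$$h(\theta)\le\frac{\theta}{1-\theta}\,h(1/2)\qquad(1/2\le\theta<1).$$

In particular, $h(3/4)\le3h(1/2)$. The three lines theorem also gives $h(1/2)\le h(0)^{1/3}h(3/4)^{2/3}$. Together these imply $h(1/2)\le9h(0)\le36\tau$.

Now take $\theta=1-\sqrt\tau\ge1/2$. Then $|f(\theta)|\le36\sqrt\tau$ for every $x$. The norm of a matrix is at most twice its numerical radius, so

$$\|B(\theta)-I\|\le72\sqrt\tau+2\tau\le74\sqrt\tau.$$

For small $\tau$, (4.1) and (4.2) give

$$1-24\cdot74^3\,\tau^{3/2}\le\exp(\tau^{3/2})\,\gamma^\theta.$$

Taking logarithms and using $\theta\ge1/2$ proves the second bound. $\square$

The second estimate shows that the scaled norm of a Kronecker product survives a sufficiently small perturbation. The logarithm of the required accuracy is only polynomial in the number and order of the factors.

**Lemma 4.2.** *Let $B_1,\dots,B_m$ have order at most $n$, with $\|B_k\|\le e$ and $\nu(B_k)\ge1/e$. If $\|E\|\le\exp(-6m^2n^2)$, then*

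$$\nu(B_1\otimes\dots\otimes B_m+E)\ge\frac14\prod_{k=1}^m\nu(B_k).$$

*Proof.* Put $\vartheta=1/(16mn)$. For each $k$, take $V_k$ from Lemma 3.1 with $\gamma=\nu(B_k)$, normalized so that its largest row norm is one. At least one of the $n$ intervals $[\vartheta^{j+1},\vartheta^j)$, $0\le j<n$, contains no row norm. For such a $j$, replace all rows of norm less than $\vartheta^{j+1}$ by zero, and call the result $V_k'$.

The nonzero rows of $V_k'$ have norm at least $\vartheta^j\ge\vartheta^n$. Each row of $B_k(V_k-V_k')$ has norm at most

$$en\vartheta^{j+1}=\frac{e}{16m}\vartheta^j\le\frac{\nu(B_k)}{2m}\vartheta^j.$$

Consequently,

$$\langle B_kV_k'\rangle\ge\Bigl(1-\frac1{2m}\Bigr)\nu(B_k)\langle V_k'\rangle,$$

the inequality being trivial at zero rows. With $V=\bigotimes_kV_k'$ and $\mathcal B=\bigotimes_kB_k$, we obtain $\langle\mathcal BV\rangle\ge\frac12\prod_k\nu(B_k)\,\langle V\rangle$.

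The nonzero rows of $V$ have norm at least $\vartheta^{mn}$, and $\|V\|_F\le n^{m/2}$. Moreover,

$$\ln4+m+\tfrac m2\ln n+mn\ln(16mn)\le6m^2n^2.$$

Hence every row of $EV$ has norm at most $\frac14e^{-m}\vartheta^{mn}\le\frac14\vartheta^{mn}\prod_k\nu(B_k)$. It follows that $\langle(\mathcal B+E)V\rangle\ge\frac14\prod_k\nu(B_k)\,\langle V\rangle$, and Lemma 3.1 applies. $\square$

### 4.2. Main results

We first treat the case where zero is the left endpoint of every interval $J(A_k)$.

**Proposition 4.3.** *Let $A_1,\dots,A_m$ have order at most $n$, with $\|A_k\|\le1$ and $\delta_-(A_k)=0$. Then $M=A_1\oplus\dots\oplus A_m$ satisfies*

$$r(M\oplus M)\le C_1\,\omega(m,n).$$

*Proof.* Fix $0<\tau\le1$ and set

$$L=\ln(2mn),\qquad\eta=C_0\min\{n^3\tau^3,\tau^{3/2}\},\qquad\varepsilon=\frac{m\eta+12L}{\tau},\qquad F=M-\varepsilon I.$$

We shall prove

$$r(M\oplus M)\le2\varepsilon+1/\tau. \tag{4.3}$$

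The eigenvalues of $M$ have real parts in $[0,m]$. If $F$ is not positive stable, one of them, say $\lambda$, has $0\le\operatorname{Re}\lambda\le\varepsilon$. Then $\lambda+\bar\lambda$ is a real eigenvalue of $M\oplus M$, and (4.3) follows. Assume therefore that $F$ is positive stable. This forces $\varepsilon<m$, so $\|F\|\le2m$.

Let $Q=100m^2n^2$, let $P_j$ be the Legendre polynomials, and define

$$\varphi(s)=\frac1\tau\sum_{j=0}^{Q-1}(2j+1)P_j(2s/\tau-1).$$

Orthogonality and $P_j(1)=1$ give $\int_0^\tau\varphi(s)p(s)\,ds=p(\tau)$ for all polynomials $p$ of degree less than $Q$. They also give $\|\varphi\|_{L^2}^2=Q^2/\tau$, whence $\|\varphi\|_{L^1}\le Q$.

Put $R=\int_0^\tau\varphi(s)e^{-sF}ds$. The first $Q$ terms of the exponential series are reproduced exactly, so

$$\|R-e^{-\tau F}\|\le(Q+1)\sum_{j\ge Q}\frac{(2m)^j}{j!}\le2(Q+1)\Bigl(\frac{2em}Q\Bigr)^Q\le e^{-Q}.$$

Thus

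$$e^{-\tau\varepsilon}R=e^{-\tau A_1}\otimes\dots\otimes e^{-\tau A_m}+E,\qquad\|E\|\le e^{-Q}.$$

The matrices $e^{-\tau A_k}$ satisfy the hypotheses of Lemma 4.2. Together with Lemma 4.1, it gives

$$\nu(R)\ge\tfrac14e^{\tau\varepsilon-m\eta}=\tfrac14(2mn)^{12}.$$

The order $N$ of $F$ is at most $n^m$, so $K_N\le60mn$. Proposition 3.4 now yields

$$r(F\oplus F)\le\frac{60mn\cdot10^4(mn)^4\cdot16}{\tau\,(2mn)^{24}}\le\frac1\tau.$$

Since $M\oplus M=F\oplus F+2\varepsilon I$, this proves (4.3).

Consequently, for every $0<\tau\le1$,

$$r(M\oplus M)\le C\bigl(m\min\{n^3\tau^2,\tau^{1/2}\}+L/\tau\bigr).$$

The choice $\tau=n^{-1}(L/m)^{1/3}$ is admissible because $L\le mn$, and gives the bound $2Cnm^{1/3}L^{2/3}$. If $L\le m$, the choice $\tau=(L/m)^{2/3}$ gives $2Cm^{2/3}L^{1/3}$. If $L>m$, then $r(M\oplus M)\le2m\le2m^{2/3}L^{1/3}$ by Lemma 2.1(ii). $\square$

**Theorem 4.4.** *Let $A_1,\dots,A_d$ be real matrices of order at most $n$ and norm at most $a$. Suppose that all but $u$ of them can be grouped into pairs of equal matrices. Then*

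$$r(\mathcal A-tI)\le Ca\bigl(\omega(d,n)+u\bigr)\qquad\text{for every }t\in\sum_kJ(A_k). \tag{4.4}$$

*In particular,*

$$\Delta\le r(\mathcal A)\le\Delta+Ca\bigl(\omega(d,n)+u\bigr). \tag{4.5}$$

*Proof.* By homogeneity, assume $a=1$. Relabel the factors so that $A_1,\dots,A_m$ represent the $m=(d-u)/2$ pairs. For $0\le j\le m$, put

$$t_j=2\sum_{k\le j}\delta_+(A_k)+2\sum_{j<k\le m}\delta_-(A_k).$$

By (2.1), we have $0\le t_{j+1}-t_j\le4$ and $t\in[t_0-u,t_m+u]$. We can therefore choose $j$ with $|t-t_j|\le u+2$. Define

$$M_+=\bigoplus_{k\le j}\tfrac12\bigl(\delta_+(A_k)I-A_k\bigr),\qquad M_-=\bigoplus_{j<k\le m}\tfrac12\bigl(A_k-\delta_-(A_k)I\bigr).$$

Let $M_0$ be the Kronecker sum of the unpaired factors. An empty Kronecker sum is understood as the $1\times1$ zero matrix. Up to a reordering of the factors,

$$\mathcal A-t_jI=\bigl(-2(M_+\oplus M_+)\bigr)\oplus\bigl(2(M_-\oplus M_-)\bigr)\oplus M_0.$$

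Every factor of $M_\pm$ has norm at most one and $\delta_-=0$. The function $\omega$ increases in its first argument. Proposition 4.3 and Lemma 2.1 therefore give

$$r(\mathcal A-tI)\le|t-t_j|+4C_1\omega(d,n)+\|M_0\|\le4C_1\omega(d,n)+2u+2.$$

Since $\omega(d,n)\ge1/2$, this proves (4.4).

For (4.5), take the point $t$ of $\sum_kJ(A_k)$ nearest to zero. Then $|t|=\Delta$ and $r(\mathcal A)\le|t|+r(\mathcal A-tI)$. The lower bound is Proposition 2.2. $\square$

We now remove the assumption that factors are repeated, at the price of losing the explicit rate.

**Theorem 4.5.** *For every $n$ and $\varepsilon>0$ there is $d_0=d_0(n,\varepsilon)$ with the following property. If $d\ge d_0$ and $A_1,\dots,A_d$ are arbitrary real matrices of order at most $n$ and norm at most $a$, then*

$$\Delta\le r(A_1\oplus\dots\oplus A_d)\le\Delta+\varepsilon ad.$$

*Proof.* Only the upper bound remains to be shown. Assume $a=1$. Let $\mathcal K$ be the disjoint union of the closed unit balls of $\mathbb R^{j\times j}$, $1\le j\le n$. This space is compact.

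For $A\in\mathcal K$, we have $J(A+I)\subset[0,2]$. Theorem 4.4, with $u\le1$, shows that

$$\frac1d\,r\bigl((A+I)^{\oplus d}\bigr)\longrightarrow\delta_-(A)+1$$

uniformly on $\mathcal K$. By Lemma 2.1(iii), $\delta_-$ is continuous on $\mathcal K$, and hence so is $\delta_+$.

For $0\le\sigma\le1$, put

$$\delta_\sigma(A)=(1-\sigma)\delta_-(A)+\sigma\delta_+(A),\qquad A^{[\sigma]}=A-\delta_\sigma(A)I.$$

By (4.4), there is $p=p(n,\varepsilon)$ such that $r((A^{[\sigma]})^{\oplus p})\le\varepsilon p/4$ for all $A\in\mathcal K$ and all $\sigma$. The function

$$(B_1,\dots,B_p,\sigma)\longmapsto r\bigl(B_1^{[\sigma]}\oplus\dots\oplus B_p^{[\sigma]}\bigr)$$

is uniformly continuous on $\mathcal K^p\times[0,1]$. Hence $\mathcal K$ can be partitioned into finitely many classes, say $q=q(n,\varepsilon)$, such that this function is at most $\varepsilon p/2$ whenever $B_1,\dots,B_p$ lie in one class.

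Choose $\sigma$ so that $t=\sum_k\delta_\sigma(A_k)$ satisfies $|t|=\Delta$. Then $\mathcal A-tI=\bigoplus_kA_k^{[\sigma]}$. Divide the factors in each class into groups of $p$. Fewer than $pq$ factors are left over, and each satisfies $\|A_k^{[\sigma]}\|\le2$. Lemma 2.1 gives

$$r(\mathcal A)\le\Delta+\varepsilon d/2+2pq.$$

It suffices to take $d_0\ge4pq/\varepsilon$. $\square$

### 4.3. Consequences

The first consequence follows directly from Theorem 4.5 and Proposition 2.2.

**Corollary 4.6.** *Let $A_1,A_2,\dots$ have bounded orders and norms. Let $\Delta_d$ be the number (1.3) for the first $d$ factors, and suppose that $\Delta_d/d\to\ell$. Consider*

$$\frac1d(A_1\oplus\dots\oplus A_d)x-|x|=b.$$

*If $\ell>1$, then for all large $d$ this equation is uniquely solvable and the Picard iteration converges. If $\ell<1$, then for all large $d$ it is not uniquely solvable.*

Next we identify the best condition of the additive form (1.2) that is valid for any number of positive definite factors.

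**Corollary 4.7.** *Let $f$ be a real function on the matrices with positive definite symmetric part, such that $f(tA)=tf(A)$ for $t>0$. Then $\sum_kf(A_k)>1$ is sufficient for unique solvability of (1.1), for every $d$ and all such factors, if and only if $f\le\delta_-$.*

*Proof.* If $f\le\delta_-$, apply Proposition 2.2. Otherwise, choose $A$ and $c$ with $f(A)>c>\delta_-(A)>0$. By Theorem 4.4, $r(A^{\oplus d})<cd$ for large $d$. The factors $A_k=A/(cd)$ then satisfy $\sum_kf(A_k)>1$, although $r(\mathcal A)<1$. $\square$

Finally, recall that a $P_0$-matrix is a matrix whose principal minors are all nonnegative. By a theorem of Fiedler and Pták [7], $M$ is a $P_0$-matrix if and only if every real $x\ne0$ has an index $i$ with $x_i\ne0$ and $x_i(Mx)_i\ge0$. These matrices are basic in the theory of linear complementarity [6].

**Corollary 4.8.** *A real square matrix $A$ satisfies $\delta_-(A)\ge0$ if and only if $A^{\oplus d}$ is a $P_0$-matrix for every $d$. Hence $PA+A^\top P\succ0$ has a positive diagonal solution $P$ if and only if, for some $\varepsilon>0$, all the matrices $(A-\varepsilon I)^{\oplus d}$ are $P_0$-matrices.*

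*Proof.* Suppose $\delta_-(A)\ge0$, and let $s>0$. As in Proposition 2.2, $A^{\oplus d}+sI$ is diagonally similar to a matrix with positive definite symmetric part. Its principal minors are therefore positive. Now let $s\to0$.

Suppose instead that $\delta=\delta_-(A)<0$. Apply (4.4) with $t=d\delta$. For large $d$, there is $x\ne0$ with

$$|A^{\oplus d}x-d\delta x|\le\tfrac12d|\delta|\,|x|.$$

Then $x_i(A^{\oplus d}x)_i<0$ whenever $x_i\ne0$, so $A^{\oplus d}$ is not a $P_0$-matrix. The last assertion follows from Remark 2.3 and the identity $\delta_-(A-\varepsilon I)=\delta_-(A)-\varepsilon$. $\square$

## 5. Examples

Both examples are worked out analytically. The first shows that the exponent $1/3$ in Theorem 4.4 is optimal. It uses the cubic short-time decay known from the theory of hypocoercivity [1].

**Example 5.1.** Let

$$A=\begin{bmatrix}0&1\\-1&1\end{bmatrix}.$$

Since $H(A)=\operatorname{diag}(0,1)$ and $a_{11}=0$, we have $\delta_-(A)=0$. Thus $\Delta=0$ for every $A^{\oplus d}$.

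Let $x(t)=e^{-tA}\xi$, where $\|\xi\|=1$. Then

$$\|x(t)\|^2=1-2\int_0^tx_2(s)^2\,ds,\qquad x_2(s)=\xi_2+s(\xi_1-\xi_2)+O(s^2),$$

uniformly in $\xi$. For $t\le1$, the affine part of $x_2$ has $L^2(0,t)$ norm at least a positive constant times $t^{3/2}$. The remainder has norm $O(t^{5/2})$. Hence there are $c,t_0>0$ with $\|e^{-tA}\|\le e^{-ct^3}$ on $[0,t_0]$. The semigroup property gives

$$\|(A^{\oplus d})^{-1}\|\le\int_0^\infty\|e^{-tA}\|^d\,dt\le\sum_{j\ge0}e^{-cdt_0^3j}\int_0^{t_0}e^{-cdt^3}dt=O(d^{-1/3}).$$

By Lemma 2.1(ii) and Theorem 4.4, there are constants $c_1,c_2>0$ with

$$c_1d^{1/3}\le r(A^{\oplus d})-\Delta\le c_2d^{1/3}\ln^{2/3}(4d).$$

Every eigenvalue of $A^{\oplus d}$ has real part $d/2$. The distance from zero to the spectrum therefore does not even give the correct order of growth of $r$.

**Example 5.2.** Central differences for convection–diffusion lead, up to a scalar multiple, to $A=\operatorname{tridiag}(-1-\beta,\,2,\,-1+\beta)\in\mathbb R^{n\times n}$. For $0<\beta<1$, this matrix is diagonally similar to a symmetric one. Thus $\delta_-(A)$ is its least eigenvalue:

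$$\delta_-(A)=2-2\sqrt{1-\beta^2}\,\cos\frac{\pi}{n+1}.$$

Take $\beta=3/5$ and $\mathcal A=A^{\oplus3}$. Then $\Delta>6/5$, so (1.1) is uniquely solvable for every $n$. On the other hand, applying $\mathcal A$ to the vector of ones shows that $\sigma_{\min}(\mathcal A)=O(n^{-1/2})$. Both conditions of [16] imply $\sigma_{\min}(\mathcal A)>1$, so neither holds for large $n$.

## 6. Conclusions and future works

For Kronecker sums of $d$ factors of bounded order and norm, the radius that governs unique solvability is determined up to $o(d)$ by the intervals $J(A_k)$. For factors that occur in equal pairs, we obtained an explicit error bound with the optimal power of $d$. The same argument characterizes diagonal stability through Kronecker sums and gives the growth rate of the sign-real spectral radius of Kronecker powers.

The converse is asymptotic. For a fixed number of factors, such as $d=3$, the condition $\Delta>1$ is sufficient but not necessary, as large multiples of the matrix in Example 5.1 show.

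Two questions remain. The proof of Theorem 4.5 uses compactness, and we do not know whether the error bound of Theorem 4.4 holds without the term $u$. We also do not know whether the logarithmic factors in Theorems 3.5 and 4.4 can be removed.
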